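# Sharp Error Bounds and Convergence Criteria for an Iterative Method for Average Cost Optimal (s,S) Inventory Policies

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the iteration with varying discount factors $\alpha_n$ that Tijms proposed for the inventory model with discrete demand, backlogging, a set-up cost $K>0$, and one-period costs whose negative is unimodal. For every non-decreasing sequence of discount factors we find the exact worst-case distance between the $n$-th upper and lower bounds on the minimal average cost. It depends on the model only through $K$, and for the best such sequence it is at most $4K/(n+3)$. Next, the bounds converge in all models with convex costs if and only if the random horizon defined by the discount factors is asymptotically equidistributed modulo every integer. Finally, if $1-\alpha_n$ is positive and tends to zero, and the ratio of its successive terms tends to one, then the $(s_n,S_n)$ policy is ultimately optimal in every model. This covers $\alpha_n=1-(n+1)^{-b}$ for all $b>0$, although for $b>1$ the bounds need not converge.

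## 1. The inventory model and earlier results

The model is that of [*Tijms*, 1973]. The demands $\xi_1,\xi_2,\ldots$ in successive periods are independent copies of a non-negative integer random variable $\xi$ with distribution $\phi$ and finite positive mean. Shortages are backlogged, the lead time is constant, and each order costs $K>0$. When the stock on hand and on order is $k$ after ordering, the period is charged an expected holding and shortage cost $L(k)\ge0$. We assume that $-L$ is unimodal, and that $L(k)>K+L(S_0)$ for large $|k|$, where $S_0$ is the smallest minimizer of $L$. With zero lead time every such function $L$ can occur. Let $r$ and $R$ be the smallest and the largest integer $k$ with $L(k)\le K+L(S_0)$.

The $(s,S)$ policy orders up to $S$ whenever the stock is below $s$. Its average cost is $a(s,S)$. The minimum $g$ of $a(s,S)$ is attained and is the minimal average cost over all policies (see [*Tijms*, 1973] and the references given there). "Optimal" will mean average cost optimal.

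Given numbers $\alpha_n\in[0,1]$, put $f_0=0$ and

$$G_n(k)=L(k)+\alpha_nEf_{n-1}(k-\xi),\qquad f_n(i)=\min\Big\{G_n(i),\ K+\inf_{k>i}G_n(k)\Big\}.\tag{1}$$

The value of $\alpha_1$ is immaterial, so we take $\alpha_1=0$ throughout. We write $\varepsilon_n=1-\alpha_n$. Let $S_n$ be the smallest minimizer of $G_n$, let $m_n=G_n(S_n)$ and $w_n=K+m_n$, and let $s_n$ be the smallest integer with $G_n(s_n)\le w_n$. By [*Veinott*, 1966],

$$f_n(i)=w_n\ \ (i<s_n),\qquad f_n(i)=G_n(i)\ \ (i\ge s_n),\qquad r\le s_n\le S_n\le R.\tag{2}$$

In particular $m_n=f_n(S_n)=\min f_n$. From (1),

$$f_n(i)\le K+f_n(j)\qquad\text{for } i\le j.\tag{3}$$

If $f_{n-1}$ is non-increasing on $i\le S_0$, then so is $G_n$, and $S_n\ge S_0$. Also $G_n(S_0)\le w_n$ by (3). Hence, by induction, $f_n$ is non-increasing on $i\le S_0$, and

$$s_n\le S_0\le S_n,\qquad f_n(i)=\min\{G_n(i),w_n\}\quad\text{for } i\le S_0.\tag{4}$$

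Thus $(s_n,S_n)$ belongs to the finite set $F=\{(s,S): r\le s\le S_0\le S\le R\}$.

Put $e_n=f_n-\alpha_nf_{n-1}$. For $i<r$ this function has the constant value $\delta_n=w_n-\alpha_nw_{n-1}$, where $w_0=0$. The bounds of Tijms are $L_n=\min_{i\le R}e_n(i)$ and $U_n=\max_{i\le S_n}e_n(i)$. Theorem 2 of [*Tijms*, 1973] states that

$$L_n\le g\le a(s_n,S_n)\le U_n\qquad\text{for all } n.\tag{5}$$

It states further that *the bounds converge* (both tend to $g$) and that *the policies are ultimately optimal* (optimal for all large $n$) under either of the following conditions.

*Condition 1:* $0<\alpha_n<1$ for $n\ge2$; $\ \alpha_n\to1$; $\ \alpha_2\cdots\alpha_n\to0$; and $\sum_{j=2}^n\alpha_n\cdots\alpha_j|\alpha_j-\alpha_{j-1}|\to0$.

*Condition 2:* $\alpha_n=1$ for $n\ge2$, and $\phi(i)>0$ for some $i>R-r$.

Since $F$ is finite, convergence of the bounds always makes the policies ultimately optimal.

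Condition 1 goes back to [*Hordijk-Tijms*, 1975], and the undiscounted inventory iteration is treated in [*Hordijk-Tijms*, 1974]. For general finite decision models, the role of aperiodicity is described in [*Schweitzer-Federgruen*, 1977], and iterations with converging parameters are studied in [*Federgruen-Schweitzer*, 1981].

The sequence $\alpha_{n+1}f_n$ is an instance of the iteration of [*Halpern*, 1967]. For non-expansive maps and non-decreasing parameters, its residual is at most $B_n$ times a bound on the orbit, with $B_n$ as in (6) below [*Bravo-Champion-Cominetti*, 2022]. The best parameters were found in [*Contreras-Cominetti*, 2023]; see also [*Bravo-Cominetti-Lee*, 2026]. For average cost decision models, [*Lee-Ryu*, 2025] gives a bound of order $1/n$ times the size of the relative cost function. In the inventory model these factors can be far larger than $K$. For unit demand and $L(k)=|k|$, the relative cost function varies by an amount of order $K^2$ between $r$ and $R$.

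In section 2 we show that the factor is exactly $K$ in the worst case. In section 3 we give convergence criteria that are necessary as well as sufficient. In section 4 we obtain optimal policies in cases where the bounds do not converge.

We shall use the weights $\omega_{n,0}=1$ and $\omega_{n,t}=\alpha_n\cdots\alpha_{n-t+1}$ for $1\le t\le n$, with $\omega_{n,t}=0$ for $t>n$. The numbers

$$p_{n,t}=\omega_{n,t}-\omega_{n,t+1}=\omega_{n,t}\varepsilon_{n-t}\qquad(0\le t<n)$$

form a probability distribution. The function $f_n$ is the minimal expected cost over a random horizon that lasts $t+1$ periods with probability $p_{n,t}$.

## 2. The distance between the bounds

The main step is to show that $f_j$ varies by at most $K$ on all stock levels that matter at *later* iterations. Zheng obtains such a property for the optimality equation by allowing disposal of stock [*Zheng*, 1991]. Here it has to be proved for the unmodified recursion (1).

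**Lemma 1:** Let $\{\alpha_n\}$ be non-decreasing. For $0\le j\le n$ and $y\le z\le x$,

$$f_j(z)-f_j(y)\le K+f_n(x)-f_n(y).$$

Consequently $m_j\le f_j(i)\le m_j+K$ whenever $1\le j\le n$ and $i\le S_n$.

*Proof:* We use induction on $j$ with $n-j$ fixed. The right side is non-negative by (3). So the inequality holds if $f_j(z)\le f_j(y)$, and in particular if $j=0$, $z=y$ or $z\le S_0$.

In the remaining case let $k$ be the level to which the $(s_j,S_j)$ policy brings the stock $y$. If $k\ge z$, then $k>y$ and $f_j(z)\le K+G_j(k)=f_j(y)$, and we are done. Let $k<z$. Using the same order at stage $n$ gives $f_n(y)-f_j(y)\le G_n(k)-G_j(k)$. Since $S_0<z\le x$, we have $f_j(z)=G_j(z)$, $f_n(x)=G_n(x)$ and $L(z)\le L(x)$. Put $W=E\{f_{n-1}(k-\xi)-f_{n-1}(x-\xi)\}$, so that $W\le K$ by (3). Then, by the induction hypothesis,

$$\begin{aligned}f_j(z)-f_j(y)-f_n(x)+f_n(y)&\le\alpha_jE\{f_{j-1}(z-\xi)-f_{j-1}(k-\xi)\}+\alpha_nW\\&\le\alpha_j(K-W)+\alpha_nW\le K.\end{aligned}$$

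The last assertion follows from (3) when $i\le S_j$. Otherwise take $(y,z,x)=(S_j,i,S_n)$.

Define $B_1=1$ and

$$B_n=\alpha_nB_{n-1}+\varepsilon_n^2,\qquad\text{that is,}\qquad B_n=\sum_{t<n}p_{n,t}\,\varepsilon_{n-t}.\tag{6}$$

We denote by $\mathcal M_d$ the model with $\phi(1)=1$ in which $L=0$ on $[1,d]$ and $L$ grows by $2K$ per unit outside this interval. In it $L$ is convex, $r=S_0=1$, $R=d$, $a(1,S)=K/S$ for $1\le S\le d$, and $g=K/d$.

**Theorem 1:**

(a) For every sequence $\{\alpha_n\}$ and every model, $U_n-L_n\ge\varepsilon_nK$.

(b) If $\{\alpha_n\}$ is non-decreasing, then $U_n-L_n\le B_nK$ in every model. For each such sequence and each $n$, equality holds in some model.

(c) The sequence $\alpha_1^*=0$, $\alpha_{n+1}^*=(1+\alpha_n^{*2})/2$ minimizes $B_n$ for all $n$ simultaneously. It gives $B_n\le4/(n+3)$ and $nB_n\to4$. Hence with this sequence, in every model,
$$a(s_n,S_n)-g\le U_n-L_n\le\frac{4K}{n+3}.$$

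(d) For every sequence $\{\alpha_n\}$, monotone or not, the supremum of $a(s_n,S_n)-g$ over the models with set-up cost $K$ is at least $K/n$.

*Proof:* (a) By (3), $e_n(r-1)-e_n(S_n)=K-\alpha_n\{f_{n-1}(r-1)-f_{n-1}(S_n)\}\ge\varepsilon_nK$.

(b) Given Lemma 1, the upper estimate follows the scheme of the papers on Halpern's iteration cited above. Fix $n$. For $j\le n$ put $\bar S_j=\max(S_j,\ldots,S_n)$ and $q_j=f_j-f_{j-1}$. Define $y_1=m_1$, $\theta_1=1$, and

$$y_j=(\alpha_j-\alpha_{j-1})m_{j-1}+\alpha_{j-1}y_{j-1},\qquad\theta_j=\alpha_j-\alpha_{j-1}+\alpha_{j-1}\theta_{j-1}.$$

We claim that $q_j\ge y_j$ everywhere, and that $q_j(i)\le y_j+\theta_jK$ for $i\le\bar S_j$. For $j=1$ this is Lemma 1. For $j\ge2$ we have $G_j(k)-G_{j-1}(k)=E\psi(k-\xi)$, where

$$\psi=(\alpha_j-\alpha_{j-1})f_{j-1}+\alpha_{j-1}q_{j-1}.$$

By Lemma 1 and the induction hypothesis, $\psi\ge y_j$ everywhere and $\psi(i)\le y_j+\theta_jK$ for $i\le\bar S_{j-1}$. Now $q_j(i)$ is at least $G_j(k)-G_{j-1}(k)$ for the level $k$ chosen from $i$ at stage $j$. It is at most this difference for the level chosen at stage $j-1$. The latter level is $i$ or $S_{j-1}$, so it does not exceed $\bar S_{j-1}$ when $i\le\bar S_j$. This proves the claim.

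Since $e_n=\varepsilon_nf_n+\alpha_nq_n$, we get $U_n-L_n\le(\varepsilon_n+\alpha_n\theta_n)K$. The numbers $B'_j=\varepsilon_j+\alpha_j\theta_j$ satisfy $B'_1=1$ and $\theta_j=B'_{j-1}-\varepsilon_j$. Hence they obey (6), and $B'_n=B_n$.

For equality take $\phi(1)=1$ and

$$L(k)=0\ \ (1\le k\le n),\qquad L(-t)=\varepsilon_{n-t}K\ \ (0\le t<n),\qquad L(k)=2K\ \text{ otherwise}.$$

Then $-L$ is unimodal and $R=n$. For $1\le j\le n$ we have $G_j(n)=f_j(n)=0$, so $L_n\le e_n(n)=0$. Since $L(i)\ge\varepsilon_jK$ for $i\le j-n$, induction on $j$ gives $G_j(i)\ge K$ and $f_j(i)=K$ for these $i$. Thus $S_n>0$ and $f_n(0)=K=K\sum_{t<n}\omega_{n,t}\varepsilon_{n-t}$. The policy that never orders gives $\alpha_nf_{n-1}(0)\le K\sum_{t<n}\omega_{n,t+1}\varepsilon_{n-t}$. Therefore $U_n\ge e_n(0)\ge B_nK$.

(c) This calculation is due to [*Contreras-Cominetti*, 2023]. By (6), $B_n\ge B_{n-1}-B_{n-1}^2/4$, with equality for $\varepsilon_n=B_{n-1}/2$. The function $x-x^2/4$ increases on $[0,1]$, so this choice is best at every step. It yields the increasing sequence $\{\alpha_n^*\}$, and $1/B_n-1/B_{n-1}=1/(4-B_{n-1})$. The assertions follow.

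(d) In $\mathcal M_d$ with $d\ge n$ we have $G_n(n)=0$, so $S_n\le n$ and $a(s_n,S_n)-g\ge K/n-K/d$. Let $d\to\infty$. This completes the proof.

*Remark 1:* Let $\Delta$ be the least positive value of $a(s,S)-g$ on $F$. With $\{\alpha^*_n\}$, the $(s_n,S_n)$ policy is optimal as soon as $n+3>4K/\Delta$. In particular $F$ contains an optimal policy.

*Remark 2:* Let $\alpha_n=1-(n+1)^{-b}$ for $n\ge2$. For $0<b<1$, induction in the identity $B_n-\varepsilon_n=\alpha_n(B_{n-1}-\varepsilon_{n-1})+\alpha_n(\varepsilon_{n-1}-\varepsilon_n)$ gives $B_n-\varepsilon_n=O(1/n)$. Hence, uniformly over all models,

$$U_n-L_n=K(n+1)^{-b}+O(K/n).$$

This sharpens the estimate $O(n^{1-2b})$ suggested in [*Tijms*, 1973]. For $b=1$ the exact worst case is $K\big(\tfrac12+\sum_{j=1}^{n+1}1/j\big)/(n+1)$.

## 3. Necessary and sufficient conditions for convergence of the bounds

Consider the time between two successive orders under the optimal policies in $F$. The *period* $d$ of the model is the greatest common divisor of all values that this time takes with positive probability. When $d\ge2$, we call the model *regular* if this time is always equal to $d$. Under Condition 2 the period is 1.

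For a given modulus $d$, let $P_n(j)$ be the sum of $p_{n,t}$ over $t\equiv j\pmod d$.

*Condition 3 (modulus $d$):* $P_n(j)\to1/d$ as $n\to\infty$, for every $j$.

We first describe the order cycles. Put $\ell=L-g$. Since $K>0$, we have $L(S_0)<g\le a(S_0,S_0)\le K+L(S_0)$. So the smallest integer $s^*$ with $\ell(s^*)<0$ lies in $[r,S_0]$. For a starting level $S$ write $X_t=S-\xi_1-\cdots-\xi_t$, and let $\tau^*$ be the first $t$ with $X_t<s^*$. Define

$$H(S)=E\sum_{t<\tau^*}\ell(X_t),$$

which is zero for $S<s^*$. This is the relative cost function of [*Zheng*, 1991], without disposal. For $S\ge s^*$ we have $H(S)=\ell(S)+EH(S-\xi)$ and $K+H(S)=\{a(s^*,S)-g\}E\tau^*\ge0$. By unimodality, $H(S_0)<H(y)\le0$ for $y<S_0$.

A *cycle* is a sequence $c=(S;\sigma_1,\sigma_2,\ldots)$ with $S_0\le S\le R$ and $r\le\sigma_t\le S_0$. Its *length* $\tau$ is the first $t\ge1$ with $X_t<\sigma_t$. Its *excess* is $\rho(c)=K+E\sum_{t<\tau}\ell(X_t)$. Always $\tau\le\bar\tau$, where $\bar\tau$ is the first time at which the cumulative demand exceeds $R-r$. The tail of $\bar\tau$ decreases geometrically. A policy in $F$ is a cycle with constant $\sigma_t$, and it is optimal exactly when its excess is zero.

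Since $\ell<0$ on $[s^*,S_0]$ and $\ell\ge0$ below $s^*$,

$$\rho(c)=K+H(S)+E\sum_{\min(\tau,\tau^*)\le t<\max(\tau,\tau^*)}|\ell(X_t)|\ \ge\ 0.\tag{7}$$

By Remark 1, the set $\mathcal S=\{S\in[S_0,R]:H(S)=-K\}$ is not empty. Let $\xi_-$ and $\xi_+$ be the infimum and supremum of the possible demands.

**Lemma 2:** Let $d\ge2$.

(a) For $S\in\mathcal S$, the time $\tau^*$ is a constant $N(S)$, which is a multiple of $d$. Moreover $\ell<0$ on $[s^*,S]$, and
$$(N(S)-1)\xi_+\le S-s^*<N(S)\xi_-.\tag{8}$$

(b) A cycle has zero excess if and only if $S\in\mathcal S$ and $\tau=N(S)$ with probability one.

(c) The model is regular if $L$ is convex or if $\mathcal S$ has one element.

(d) In a regular model, for any $\omega_0\ge\cdots\ge\omega_{d-1}$, the sum $\sum_{t<d}\omega_tE\ell(X_t)$ is minimized over $\mathcal S$ by the smallest element of $\mathcal S$.

*Proof:* (a) Suppose $\tau^*$ has possible values $t<t'$. Then $t\xi_-\le S-s^*<tx$ for some possible demand $x$. In a sum of $t$ terms $x$, replace the terms one at a time by $\xi_-$. The first sum that is at most $S-s^*$ exceeds $S-s^*-x$. Hence $t+1$ is also a possible value, which contradicts $d\ge2$. So $\tau^*$ is a constant $N\ge2$. This gives (8), and in particular $1\le\xi_-\le\xi_+<\infty$.

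Suppose $\ell(S)\ge0$. From $-K=\ell(S)+EH(S-\xi)$ and $H\ge-K$ we get $H(S-\xi_-)=-K$. Hence $S-\xi_-\in\mathcal S$, and its cycle length is $N-1$. This is impossible. So $\ell(S)<0$, and $\ell<0$ on $[s^*,S]$ by unimodality.

(b) Sufficiency follows from (7). If $\rho(c)=0$, then (7) gives $S\in\mathcal S$ and $\tau\ge N=N(S)$. Suppose $\tau>N$ on a demand path of positive probability. Then $x=X_N$ lies in $[r,s^*)$ and $\ell(x)=0$. So $\ell=0$ on $[x,s^*)$, and the $(x,S)$ policy is optimal by (7). On the given path its cycle length is $N+1$, which is impossible.

(c) By (b), regularity means that $N(S)$ is constant on $\mathcal S$. Let $L$ be convex, and suppose $S,S'\in\mathcal S$ with $N(S')>N=N(S)$. Then $N(S')\ge N+2$. Put $y=S+\xi_+$. By (8), $S'-y>N(\xi_+-\xi_-)$. Let $\kappa=\{\ell(S')-\ell(y)\}/(S'-y)\ge0$. By convexity, $\kappa$ is an upper bound for the increments of $\ell$ to the left of $y$. For $0\le x\le\xi_+-\xi_-$, all terms in the sum defining $H(S+x)$ are negative, and there are at least $N$ of them. Keeping the first $N$ gives $H(S+x)\le H(S)+Nx\kappa$. Hence

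$$H(y)=\ell(y)+EH(S+\xi_+-\xi)\le\ell(y)-K+(S'-y)\kappa=\ell(S')-K<-K,$$

a contradiction.

(d) Let $S<S'$ belong to $\mathcal S$, and put $v_t=E\{\ell(X_t+S'-S)-\ell(X_t)\}$ with $X_0=S$. Then $\sum_{t<d}v_t=0$. If $v_t<0$, then $S-t\xi_+<S_0$. If $v_{t'}>0$, then $S'-t'\xi_->S_0$. If both held for some $t<t'<d$, we would have

$$S'-S>(t+1)\xi_--t\xi_+\ge d\xi_--(d-1)\xi_+,$$

contrary to (8). So there is a $t_0$ with $v_t\ge0$ for $t<t_0$ and $v_t\le0$ for $t>t_0$. Therefore $\sum\omega_tv_t=\sum(\omega_t-\omega_{t_0})v_t\ge0$. The lemma is proved.

When $d\ge2$, the length $\bar\tau$ is bounded by $M=R-r+1$. There are then in effect only finitely many cycles, and we let $\rho_0>0$ be a lower bound for the positive excesses.

Next we reduce (1) to a scalar recursion. Put $\gamma_n=\sum_t\omega_{n,t}$ and $u_n=w_n-\gamma_ng$, with $u_n=0$ for $n\le0$. For a sequence $x$ define

$$Q_n(c,x)=K+E\Big\{\sum_{t<\tau}\omega_{n,t}\ell(X_t)+\omega_{n,\tau}x_{n-\tau}\Big\}.$$

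When $d\ge2$, define also $\hat u_n=0$ for $n\le0$ and

$$\hat u_n=\min\{Q_n(c,\hat u):\rho(c)=0\}\qquad(n\ge1).\tag{9}$$

**Lemma 3:**

(a) The sequence $u$ is bounded, and
$$u_n=\min_cQ_n(c,u).\tag{10}$$
Among the cycles with a given starting level $S$, the cycle $(S;s_{n-1},s_{n-2},\ldots)$ minimizes $Q_n(c,u)$; here $s_j=S_0$ for $j\le0$. The minimum in (10) is attained by $c_n=(S_n;s_{n-1},s_{n-2},\ldots)$.

(b) The bounds converge if and only if $\alpha_n\to1$ and $u_n-u_{n-1}\to0$.

(c) If $d\ge2$ and $\sum\varepsilon_n=\infty$, then (b) holds with $\hat u$ in place of $u$.

*Proof:* (a) The functions $\tilde f_n=f_n-\gamma_ng$ satisfy (1) with $\ell$ in place of $L$. We always have $f_j\le G_j$, and $f_j\le w_j$ below $S_0$. Repeated substitution gives $K+G_n(S)-\gamma_ng\le Q_n(c,u)$ for each cycle starting at $S$. By (2), equality holds when $\sigma_t=s_{n-t}$. This proves the statements about the minimum.

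For bounded functions $x$ on $i\le R$, put $\Gamma x(i)=\ell(i)+Ex(i-\xi)$. Let $Tx(i)=\Gamma x(i)$ for $i\ge S_0$, and $Tx(i)=\min\{\Gamma x(i),K+\min_{S_0\le k\le R}\Gamma x(k)\}$ for $i<S_0$. Then $\tilde f_n=T(\alpha_n\tilde f_{n-1})$, $TH=H$, and $T$ is non-expansive in the supremum norm. Thus

$$\|\tilde f_n-H\|\le\alpha_n\|\tilde f_{n-1}-H\|+\varepsilon_n\|H\|,$$

and so $\|\tilde f_n-H\|\le\|H\|$. In particular $u_n=\tilde f_n(r-1)$ is bounded.

(b) Necessity follows from Theorem 1(a), since $u_n-\alpha_nu_{n-1}=\delta_n-g$ and $L_n\le\delta_n\le U_n$.

For sufficiency put $z_n=\tilde f_n-u_n$. For $i\ge S_0$ we have $z_n(i)=\Gamma z_{n-1}(i)+o(1)$. For $i<S_0$ we have $z_n(i)=\min\{\Gamma z_{n-1}(i),0\}+o(1)$. The function $H$ satisfies the same relations without the error terms. Hence $\eta(i)=\limsup|z_n(i)-H(i)|$ satisfies $\eta(i)\le E\eta(i-\xi)$, and it vanishes for $i<r$. As $\phi(0)<1$, induction on $i$ gives $\eta(i)=0$ for all $i\le R$. Therefore

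$$e_n(i)-g=z_n(i)-\alpha_nz_{n-1}(i)+u_n-\alpha_nu_{n-1}\to0.$$

(c) Let $\alpha_n\to1$. Fix $S\in\mathcal S$. Put $h_0=K+\ell(S)$ and $h_t=E\ell(X_t)$ for $0<t<N(S)$, and extend $h$ with period $N(S)$. Its sum over a period is zero. Using this cycle throughout gives

$$u_n\le\hat u_n\le\sum_t\omega_{n,t}h_t=\sum_tp_{n,t}(h_0+\cdots+h_t).\tag{11}$$

So $\hat u$ is bounded.

Let $x$ be one of $u$ and $\hat u$, and suppose $x_n-x_{n-1}\to0$. Then $Q_n(c,x)-x_n\to\rho(c)$ for each $c$. For large $n$ the minimum over all cycles is therefore attained at a cycle of zero excess, and $x$ satisfies both (9) and (10). In either case, then, $u$ and $\hat u$ satisfy a common recursion for large $n$. For large $n$ choose $A_n>0$ with $A_{n-1}=\alpha_nA_n$, so that $\omega_{n,t}=A_{n-t}/A_n$. The common recursion gives

$$A_n|u_n-\hat u_n|\le\max_{1\le t\le M}A_{n-t}|u_{n-t}-\hat u_{n-t}|.$$

Hence the left side is bounded. Since $\sum\varepsilon_n=\infty$, we have $A_n\to\infty$, and so $u_n-\hat u_n\to0$. This proves (c).

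**Theorem 2:**

(a) In a model of period 1, the bounds converge if and only if $\alpha_n\to1$.

(b) Consider a regular model of period $d\ge2$, for instance any model of that period with convex $L$. Let $\sum\varepsilon_n=\infty$. Then the bounds converge if and only if $\alpha_n\to1$ and Condition 3 holds for the modulus $d$.

(c) For an arbitrary sequence $\{\alpha_n\}$, the bounds converge in every model with convex $L$ if and only if Condition 3 holds for every modulus.

The sufficiency in (a) is of the type known from [*Schweitzer-Federgruen*, 1977] and [*Federgruen-Schweitzer*, 1981]. We prove it by the maximum principle familiar from the renewal theorem.

*Proof:* (a) By Lemma 3(b) we need only show that $\alpha_n\to1$ implies $u_n-u_{n-1}\to0$. If not, there is a subsequence along which $x_k=\lim u_{n+k}$ exists for all integers $k$, with $x_0\ne x_{-1}$. By (10) and the domination $\tau\le\bar\tau$,

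$$x_k=\inf_c\{\rho(c)+Ex_{k-\tau}\}.$$

Put $y_k=\sup_jx_j-x_k\ge0$. Let $\nu$ be the average of the distributions of $\tau$ under the optimal policies in $F$. Then

$$\sum_t\nu(t)y_{k-t}\le y_k\le\sup_cEy_{k-\tau}.$$

The left inequality shows that $\inf_{j\le k}y_j$ does not depend on $k$. So there are indices $k_i\to-\infty$ with $y_{k_i}\to0$. It also shows that $y_{k_i-t}\to0$ whenever $t$ is a sum of points in the support of $\nu$. As $d=1$, this covers all $t\ge t_0$ for some $t_0$.

The right inequality gives, for $k>j$,

$$y_k\le\max(0,y_{j+1},\ldots,y_{k-1})+\sum_{t\ge k-j}\Pr(\bar\tau\ge t)\,y_{k-t}.$$

Adding these increments, we find

$$\sup_{k>j}y_k\le\sum_{m\ge0}y_{j-m}\sum_{t>m}\Pr(\bar\tau\ge t).$$

Take $j=k_i-t_0$ and let $i\to\infty$. Dominated convergence gives $y=0$, which contradicts $x_0\ne x_{-1}$.

(b) By Lemma 3 we may assume that $\alpha_n\to1$. By Lemma 2(b) and (d), the smallest element of $\mathcal S$ attains the minimum in (9) for every $n$. With the corresponding $h$, the second inequality in (11) is thus an equality, and

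$$\hat u_n-\alpha_n\hat u_{n-1}=\sum_{j=0}^{d-1}P_n(j)h_j.$$

By Lemma 3(c), the bounds converge if and only if this expression tends to zero. It does so under Condition 3, because $\sum_{j<d}h_j=0$.

Conversely, suppose it tends to zero, and let $\pi$ be a limit point of $P_n$. Since $P_{n+1}(j+1)-P_n(j)\to0$, we have $\sum_{j<d}h_j\pi(i+j)=0$ for every residue $i$. By Lemma 2(a), $h_1,\ldots,h_{d-1}$ are negative. Hence $\pi(i)$ is a weighted average, with positive weights, of all the other values of $\pi$. Taking $i$ where $\pi$ is largest shows that $\pi$ is uniform.

(c) Let Condition 3 hold for every modulus. Since $\varepsilon_n\le P_n(0)$ for each modulus, $\alpha_n\to1$. Let $j$ be the last index with $\alpha_j=0$. If $\sum\varepsilon_n$ were finite, $p_{n,n-j}=\alpha_n\cdots\alpha_{j+1}$ would stay away from zero, which is impossible for large moduli. So (a) and (b) apply.

For the converse consider $\mathcal M_d$. There $w_n=K+\min_{1\le S\le d}\omega_{n,S}w_{n-S}$. The weights are non-increasing, so it is best to order every $d$ periods. This gives $w_n=K\sum_{k\ge0}\omega_{n,kd}$ and $\delta_n=KP_n(0)$. Convergence of the bounds thus forces $P_n(0)\to1/d$. For $0\le j<d$ and $n>j$,

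$$P_n(j)=\omega_{n,j}P_{n-j}(0)\le P_{n-j}(0).\tag{12}$$

The $P_n(j)$ add up to one, so each tends to $1/d$. This completes the proof.

*Remark 3:* Condition 3 is much weaker than Condition 1. Given a set $J=\{1=j_1<j_2<\cdots\}$, put $\alpha_{j_i}=1-1/i$, and put $\alpha_n=1$ outside $J$. Then $p_{n,n-j}$ is uniform over $j\in J\cap[1,n]$. So Condition 3 holds for all moduli whenever $J$ is equidistributed modulo every integer, however sparse it is. An example is $j_i=i!+i-1$.

On the other hand, let $\varepsilon_n=1/n$ for even $n$ and $\varepsilon_n=2/n$ for odd $n\ge3$. Only the last requirement of Condition 1 fails. The odd indices receive limiting weight $2/3$, so the bounds converge in no regular model of period 2.

*Remark 4:* Regularity cannot be dropped from (b), nor convexity from (c). Take $\phi(4)=\phi(5)=\frac12$ and $K=26$. Let $L(0)=L(1)=17$, $L(7)=0$, $L=14$ elsewhere on $[0,15]$, and $L=40$ outside this interval. Computed with 20 in place of $g$, the values of $-H$ at $7,\ldots,15$ are

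$$26,\quad12.75,\quad14.25,\quad15.75,\quad24.25,\quad25.375,\quad19.5,\quad21,\quad26.$$

By (7), $g=20$ and $\mathcal S=\{7,15\}$. The optimal cycle lengths are 2 and 4, so $d=2$. The partial sums $h_0+\cdots+h_t$ of the two cycles are $(6,0)$ and $(20,14,4.5,0)$. Thus $\hat u_n$ is the minimum of $\sum_tp_{n,t}C_t$ over the concatenations $C_0,C_1,\ldots$ of these two blocks.

In Remark 3, let $J$ consist of 1 and the numbers $2(k!+k)+x$ with $k\ge4$ and $x\in\{0,10,21,23\}$. Condition 3 then holds for every modulus. Apart from boundedly many terms, an odd $t=n-j$ costs $0$ in a best concatenation. An isolated even $t$ costs $4.5$, and two even $t$ at distance 2 together cost $4.5+6$. So $\hat u_n$ tends to $9/4$ for even $n$ and to $21/8$ for odd $n$. By Lemma 3(c) the bounds do not converge.

## 4. Ultimate optimality of the policies

When $\sum\varepsilon_n<\infty$, Theorem 2(c) shows that the bounds fail to converge in some model. When $\alpha_n=1$ for all $n\ge2$, a non-optimal policy may also recur forever, as the examples in [*Tijms*, 1973] show. We now prove that a slowly varying discount removes the second defect, even if it is summable. The reason is that any departure from an optimal cycle becomes cheaper when it is postponed.

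**Theorem 3:**

(a) Suppose $\varepsilon_n>0$ for all $n$, $\varepsilon_n\to0$ and $\varepsilon_{n+1}/\varepsilon_n\to1$. Then the policies are ultimately optimal in every model. This holds in particular for $\alpha_n=1-(n+1)^{-b}$ with any $b>0$.

(b) Suppose $\sum\varepsilon_n=\infty$. Then the policies are ultimately optimal in every model with convex $L$ if and only if Condition 3 holds for every modulus.

*Proof:* (a) By Theorem 2(a) we may assume $d\ge2$. There are then finitely many cycles, of length at most $M$. Take $A_n$ as in the proof of Lemma 3, and put $\eta_n=A_n-A_{n-1}=\varepsilon_nA_n$. Then $\eta_{n-1}/\eta_n\to1$, so $A_{n-t}=A_n-t\eta_n+o(\eta_n)$ for fixed $t$.

Put $\kappa(c)=-E\sum_{t<\tau}t\,\ell(X_t)-\beta E\tau$. Choose the constant $\beta$ so that the minimum of $\kappa$ over the cycles of zero excess is zero. Let this minimum be attained at $c^*$, and let $q$ be the length of $c^*$. Define

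$$Z_n=A_n(u_n-\beta),\qquad Y_n=Z_{n-q}-Z_n,\qquad V_n(c)=A_n\{Q_n(c,u)-u_n\}.$$

By Lemma 3(a), $V_n(c)\ge0$ and $V_n(c_n)=0$. Expanding $A_{n-t}$ gives

$$V_n(c)=A_n\rho(c)+\eta_n\kappa(c)+EZ_{n-\tau}-Z_n+o(\eta_n).\tag{13}$$

Subtracting the same relation at $n-q$ gives

$$V_n(c)-V_{n-q}(c)=q\eta_n\rho(c)+Y_n-EY_{n-\tau}+o(\eta_n).\tag{14}$$

Apply (13) to $c^*$ and (14) to $c_n$. With $\tau$ the length of $c_n$, we obtain

$$-o(\eta_n)\le Y_n\le EY_{n-\tau}+o(\eta_n).\tag{15}$$

We shall prove that $Y_n=o(\eta_n)$. Let $n_0=n$, and obtain $n_{i+1}$ by subtracting from $n_i$ the length of the cycle $c_{n_i}$, using independent demands for successive cycles. Call $n$ *calm* if $c_{n_0},\ldots,c_{n_{q-1}}$ all have zero excess. Such cycles have constant lengths, so this property is not random.

Suppose $n$ is calm. By (13), $Z_{n_{i+1}}\le Z_{n_i}+o(\eta_n)$ for $i<q$. Two of the indices $n_0,\ldots,n_q$, say $n_i>n_j$, are congruent modulo $q$. Hence

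$$Y_{n_i}+Y_{n_i-q}+\cdots+Y_{n_j+q}=Z_{n_j}-Z_{n_i}\le o(\eta_n).$$

The left half of (15) gives $Y_{n_i}\le o(\eta_n)$. The right half then gives $Y_n\le o(\eta_n)$.

Now let $n$ be arbitrary. By (10), $\rho(c_n)=u_n-Eu_{n-\tau}+o(1)$. So for fixed $k$,

$$E\sum_{i<kq}\rho(c_{n_i})\le2\sup_j|u_j|+o(1).$$

If none of $n_0,n_q,\ldots,n_{(k-1)q}$ is calm, this sum is at least $k\rho_0$. Fix $k$ with $k\rho_0\ge4\sup_j|u_j|+1$. For large $n$ the event just described has probability at most $\frac12$. Iterate the right half of (15) until the first calm index in this list, or until $n_{kq}$ if there is none. Writing $Y^+=\max(Y,0)$, we find

$$Y_n\le o(\eta_n)+\tfrac12\max\{Y_j^+:n-kqM\le j<n\}.$$

For large $n$, therefore, $Y_n^+/\eta_n$ is at most $o(1)$ plus $\frac23$ times the largest of the preceding $kqM$ values of this ratio. The ratio is thus bounded, and its upper limit is zero. Together with (15), this proves $Y_n=o(\eta_n)$.

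Summing (14) now gives $V_n(c)\ge\{mq\rho(c)+o(1)\}\eta_n$ for each fixed $m$. Hence $V_n(c)/\eta_n\to\infty$ if $\rho(c)>0$. If instead $\rho(c)=0$ and $c$ has length $N$, then (13) gives

$$\sum_{i<q}V_{n-iN}(c)=Z_{n-qN}-Z_n+O(\eta_n)=O(\eta_n),$$

so that $V_n(c)=O(\eta_n)$.

It follows that $c_n$ has zero excess for large $n$, and so $S_n\in\mathcal S$. Further, fix $S\in\mathcal S$ and let $N=N(S)$. By Lemma 3(a), the cycle $(S;s_{n-1},s_{n-2},\ldots)$ has no larger value of $V_n$ than $(S;s^*,s^*,\ldots)$. For all large $n$ it therefore has zero excess, and its length is $N$. Applying this at the indices $n+N-1$ and $n+N$ gives

$$S-N\xi_-<s_n\le S-(N-1)\xi_+.$$

So the $(s_n,S)$ policy has cycle length $N$, and it is optimal by Lemma 2(b). This holds for every $S\in\mathcal S$, and in particular for $S_n$.

(b) Sufficiency follows from Theorem 2(c). For necessity fix $d\ge2$ and $\theta\in(1/d,1)$. Modify $\mathcal M_d$ by putting $L(k)=(\theta-2k)K$ for $k\le0$. Then $L$ is convex and $r=0$. Since $a(0,S)=(1+\theta)K/(S+1)>K/d$ for $S\le d$, the only optimal policy in $F$ is $(1,d)$.

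Suppose $(s_n,S_n)=(1,d)$ for all large $n$. For large $n$ we then have $w_n=K+\omega_{n,d}w_{n-d}$, and so

$$\delta_n=\varepsilon_nK+\omega_{n,d}\delta_{n-d}.$$

The sequence $KP_n(0)$ satisfies the same recursion. As $\sum\varepsilon_n=\infty$, it follows that $\delta_n-KP_n(0)\to0$. Also $s_n=1$ implies $G_n(0)=\theta K+\alpha_nw_{n-1}>w_n$, that is, $\delta_n<\theta K$. Letting $\theta\downarrow1/d$ gives $\limsup P_n(0)\le1/d$, and Condition 3 follows from (12). This completes the proof.

## 5. Computational considerations

The computations in [*Tijms*, 1973] stop at the first $n$ with $U_n-L_n\le\zeta L_n$, for a given tolerance $\zeta$. By Theorem 1(a), this cannot happen before $\varepsilon_nK\le\zeta g$. By Theorem 1(c), with the sequence $\{\alpha_n^*\}$ it has happened once

$$n+3\ge\frac{4(1+\zeta)K}{\zeta g}.$$

Neither estimate involves $R-r$. This agrees with the observation in that paper that the number of iterations shows no clear relation to $R-r$.

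Table 1 compares the lower estimate with the numbers of iterations reported for the two examples in table 1 of that paper. Both have $K=24$ and $\alpha_n=1-(n+1)^{-1}$. In the first, $\phi(3)=1$ and $g=18$. In the second, $\phi(4)=\phi(5)=\frac12$ and $g=22.75$. The estimate is within one iteration in every case. The reported value 20 lies below the proved estimate and is presumably a misprint.

Table 1. Number of iterations until stopping

| $\zeta$ | Example 1, lower estimate | Example 1, reported | Example 2, lower estimate | Example 2, reported |
|---|---|---|---|---|
| 0.05 | 26 | 27 | 21 | 20 |
| 0.01 | 133 | 133 | 105 | 106 |
| 0.005 | 266 | 267 | 210 | 211 |

Our results concern the iteration (1), and we do not claim that it is faster than a direct search such as that of [*Zheng-Federgruen*, 1991]. Two questions remain open here. We do not know whether non-monotone discount factors can lower the constant 4 in Theorem 1(c); by part (d) it cannot fall below 1. Also, for a given model of period $d\ge2$ with $\sum\varepsilon_n<\infty$, we have no criterion for convergence of the bounds more explicit than Lemma 3(b).
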